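# Consensus under Constant Misaligned Orientations and Switching Links: Graph Bandwidth Determines the Margin up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with constant orientation errors below $\pi/2$ reach consensus on every fixed connected undirected graph. This paper determines how much of this tolerance survives when the links of such a graph are switched or reweighted arbitrarily, with symmetric weights, while remaining connected in the long run. For every connected graph with $n$ agents, the largest tolerable constant error equals the reciprocal of the graph bandwidth, up to powers of $\log n$. Up to such factors, it is $1$ for paths and cycles, $n^{-1/2}$ for square grids, and $1/n$ for complete binary trees and expanders. The sufficient condition holds in every dimension and needs no dwell time. Divergence is produced by planar errors and a periodic on-off schedule.

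## I. Introduction

The linear consensus algorithm tolerates unreliable links [1]. With symmetric time-varying weights, all agents converge, and they agree whenever the links of infinite total weight form a connected graph [2]. This guarantee assumes that each agent moves in the direction it has computed.

The algorithm also tolerates wrong directions. Ren [3] studied a rotation common to all agents. Ahn, Trinh and Lee [4] allowed a different constant misalignment $\theta_i$ at each planar agent, and proved consensus on a fixed connected undirected graph when all $|\theta_i|<\pi/2$. They also pointed out the difficulty of describing how angles and topology interact on general graphs. Later work treats spatial rotations and reflections [5], matrix gains at the agents [6], and agent dynamics of bounded phase [7], again on fixed graphs. Switching is covered for symmetric positive semidefinite edge weights [8], where the Euclidean norm is a common Lyapunov function. Under unequal misalignments that norm can increase, and the Lyapunov function of [4] changes with the graph.

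This paper asks what happens when both imperfections are present. Given a graph $\mathcal G$ of available links, let $\theta^*(\mathcal G)$ be the largest constant misalignment that is tolerated under every link schedule connected in the long run. We prove that every connected undirected graph on $n\ge2$ vertices satisfies
$$
\frac{c}{\operatorname{bw}(\mathcal G)\log^{8}n}\le\theta^*(\mathcal G)\le\frac{C\log^{4}n}{\operatorname{bw}(\mathcal G)},\tag{1}
$$
where $\operatorname{bw}$ is the graph bandwidth and $c,C>0$ are absolute constants.

There are three contributions. First, we bound the displacement of aligned agents by the energy they dissipate, with a constant governed by the bandwidth. Second, we deduce consensus for misaligned agents. Third, we construct a divergent periodic schedule inside any ball of the graph that has many vertices relative to its radius. To our knowledge, no earlier publication determines the order of this margin on general graphs.

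We use Feige's bandwidth theorem [9] and the averaging bound of Gollin et al. [10]. Inequalities between displacement and lost energy were studied for products of projections in [11], [12]. We also adapt three standard devices: interaction potentials [13], randomly shifted grids [14], and the decomposition of paths into step functions [15].

Section II formulates the problem and Section III proves (1). Section IV gives examples, Section V discusses the assumptions, and Section VI concludes.

## II. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\ge2$ vertices. A *schedule* is a family of locally integrable weights $a_{ij}(t)=a_{ji}(t)\ge0$ that vanish for $\{i,j\}\notin\mathcal E$. Its Laplacian is $\mathcal L(t)$. A link is *persistent* if $\int_0^\infty a_{ij}\,dt=\infty$. The schedule is *persistently connected* if these links connect all the agents.

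Agent $i$ has position $p_i\in\mathbb R^d$, $d\ge2$, and a constant misalignment $D_i\in SO(d)$. The dynamics are
$$
\dot p_i=-D_i\sum_j a_{ij}(t)(p_i-p_j).\tag{2}
$$
For $d=2$ and constant weights in $\{0,1\}$, this is the model of [4]. The misalignments are *at most $\theta$* if all rotation angles of all $D_i$ lie in $[-\theta,\theta]$.

The *misalignment margin* $\theta^*(\mathcal G)$ is the supremum of those $\theta\in[0,\pi]$ for which (2) converges to consensus for all misalignments at most $\theta$, all persistently connected schedules, and all initial positions. Our bounds do not depend on $d$.

The *bandwidth* $b=\operatorname{bw}(\mathcal G)$ is the least integer such that the vertices can be numbered $1,\dots,n$ with adjacent vertices differing by at most $b$. The *local density* is
$$
\operatorname{ld}(\mathcal G)=\max_{v\in\mathcal V,\ r\in\{1,2,\dots\}}\frac{|\{i:\operatorname{dist}(i,v)\le r\}|}{r}.
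$$

Put $\ell=\lceil\log_2n\rceil+1$. The symbol $\lesssim$ hides an absolute constant, and $\|\cdot\|$ is the Euclidean norm. Clearly $\operatorname{ld}(\mathcal G)\le2b+1$. Feige [9] proved $b=O\big(\operatorname{ld}(\mathcal G)\log^3n\sqrt{\log n\log\log n}\big)$, and hence
$$
b\lesssim\operatorname{ld}(\mathcal G)\,\ell^4.\tag{3}
$$

We compare (2) with the *aligned system*
$$
\dot x=-\mathcal L(t)x,\tag{4}
$$
whose transition matrix $\Phi(t,s)$ is doubly stochastic. Unless stated otherwise, the $x_i$ are scalars. For vector states, $\mathcal L$ acts on each coordinate. The *flow* on a link $e=\{i,j\}$ and the *dissipation* are
$$
f_e=a_{ij}|x_i-x_j|,\qquad W_x[s,t]=\int_s^t\sum_{\{i,j\}}a_{ij}|x_i-x_j|^2\,d\tau .
$$
Along (4), $2W_x[s,t]=\|x(s)\|^2-\|x(t)\|^2$.

For a path $y$ and $k=1,2$, let $V_k(y)=\sup\big(\sum_h\|y(t_{h+1})-y(t_h)\|^k\big)^{1/k}$, where the supremum is over finite increasing sequences of times.

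## III. Convergence and Stability Analysis

### A. Displacement of aligned agents

We begin with two known facts. Part (b) is the continuous-time form of the bound in [10]. Proofs are included for completeness.

**Lemma 1.** For every schedule:

(a) Solutions of (4) satisfy $\int_0^\infty\sum_ef_e\,dt\le\frac12n^{3/2}\|x(0)\|$, and hence $V_1(x)\le\int_0^\infty\sum_i|\dot x_i|\,dt\le n^{3/2}\|x(0)\|$. This also holds for vector states.

(b) $\Phi_{ij}(t,s)\le1/(1+\operatorname{dist}(i,j))$.

*Proof.* (a) Put $\varrho_i=\sum_j\operatorname{sgn}(x_i-x_j)$. If $x_i>x_j$, then $\varrho_i-\varrho_j\ge2$. Thus, almost everywhere,
$$
\frac d{dt}\sum_{i<j}|x_i-x_j|=\sum_i\varrho_i\dot x_i\le-2\sum_ef_e .
$$
So the total flow is at most $\frac12\sum_{i<j}|x_i(0)-x_j(0)|$. Averaging over projections onto a uniformly random direction extends this to vector states. The Cauchy–Schwarz inequality gives the claim.

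(b) Start from the unit vector $x(s)=\mathbf e_j$. The sums $X_S=\sum_{i\in S}x_i$ solve the cooperative system
$$
\dot X_S=\sum_{i\in S,\ k\notin S}a_{ik}\,(X_{S\cup\{k\}}+X_{S\setminus\{i\}}-2X_S).
$$
Let $q_i=\operatorname{dist}(i,j)/(1+\operatorname{dist}(i,j))$. Adjacent $i,k$ satisfy $q_iq_k+1\ge2q_i$. Hence $1-\prod_{i\in S}q_i$ is a stationary supersolution. It dominates $X_S(s)$, so it dominates $X_S(t)$. Take $S=\{i\}$. ∎

Fix a numbering of bandwidth $b$, and let $\xi_i\in(0,n]$ be the number of agent $i$ divided by $b$. Then $|\xi_i-\xi_j|\le\operatorname{dist}(i,j)$. In Lemmas 2–4, fix $\lambda\in(0,1]$ and a scalar solution of (4) with $\|x(0)\|=1$.

For $r\ge2$, call agent $i$ *$r$-sparse* at a given time if
$$
|x_i|\ge6\lambda\quad\text{and}\quad\sum_{k:\ |x_k-x_i|\le5\lambda}\frac1{r+|\xi_k-\xi_i|}\le\frac1{200}.\tag{5}
$$
Thus few nearby agents have a value close to $x_i$. The next lemma shows that little flow passes through such agents.

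**Lemma 2.** For $2\le r\le4n$, let $\mathcal E_r(t)$ be the set of links with an $r$-sparse endpoint. Then
$$
\int_0^\infty\sum_{e\in\mathcal E_r(t)}f_e\,dt\lesssim\frac{r\ell}{\lambda}.
$$

*Proof.* Links with $|x_i-x_j|>\lambda$ contribute at most $1/(2\lambda)$, because the total dissipation is at most $1/2$. For each other link of $\mathcal E_r(t)$, choose a sparse endpoint $i$. Assign the link to the pair $(s,o)$, where $s\in\lambda\mathbb Z$ is nearest to $x_i$ and $o\in r\mathbb Z$ is nearest to $\xi_i$. Note that $|s|\ge6\lambda$.

*Step 1: localization.* Fix smooth functions $\eta,\phi:\mathbb R\to[0,1]$. The function $\eta$ is supported in $[-3,3]$ and is affine with nonzero slope on $[-2,2]$. The function $\phi$ is supported in $[-4,4]$ and equals $1$ on $[-3,3]$. For a fixed pair $(s,o)$, set
$$
w_k=\eta\Big(\frac{x_k-s}\lambda\Big),\qquad u_k=\phi\Big(\frac{x_k-s}\lambda\Big),\qquad\rho_k=r+|\xi_k-o| .
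$$
Whenever a link $e=\{i,j\}$ is assigned to $(s,o)$, we have
$$
f_e\lesssim\lambda a_{ij}|w_i-w_j|,\qquad\rho_i,\rho_j\le2r,\qquad\sum_k\frac{u_k}{\rho_k}\le\frac1{100}.\tag{6}
$$
The last bound follows from (5), since $2\rho_k\ge r+|\xi_k-\xi_i|$.

By Taylor's formula, the $k$-th entries of $\dot u+\mathcal Lu$ and $\dot w+\mathcal Lw$ are bounded in absolute value by
$$
\sigma_k=C\lambda^{-2}\sum_ma_{km}(x_k-x_m)^2\,\mathbf 1\{\min(|x_k-s|,|x_m-s|)\le4\lambda\}.
$$
For a time interval $J$ starting at $t_0$, put
$$
\mu_k=u_k(t_0)+\int_J\sigma_k\,dt,\qquad A(J)=\sum_k\frac{\mu_k}{\rho_k}.
$$
We claim that if $A=A(J)\le1/50$, the flow assigned to $(s,o)$ during $J$ is $\lesssim\lambda r^2A$.

*Step 2: few agents enter the window.* At a time in $J$, let $\nu(\rho)$ count the agents $k$ with $w_k>0$ and $\rho_k\le\rho$. Each has $u_k=1$. Apply the variation of constants formula to $u$.

An agent $m$ with $\rho_m>2\rho$ has distance at least $\rho_m/2$ from such a $k$. By Lemma 1(b), these agents together contribute at most $2A\le1/2$ to $u_k$. Since the columns of $\Phi$ sum to one, the other agents contribute at most $\sum_{\rho_m\le2\rho}\mu_m$ to all $k$ together. Therefore
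$$
\nu(\rho)\le2\sum_{\rho_m\le2\rho}\mu_m\le4\rho A\le\rho/12.\tag{7}
$$

*Step 3: an interaction potential.* Define
$$
\kappa_{km}=\max(\rho_k,\rho_m)^{-2},\qquad\Gamma=\sum_{k<m}\kappa_{km}\min(w_k,w_m).
$$
By (7),
$$
\sum_{m:\,w_m>0}\kappa_{km}=\int_{\rho_k}^\infty\frac{2\nu(\rho)}{\rho^3}d\rho\le\frac1{6\rho_k},\qquad0\le\Gamma\le\frac16\int_0^\infty\frac{\nu(\rho)}{\rho^2}d\rho\le A .
$$
Let $h_{km}$ equal $1$ if $w_m>w_k$, equal $1/2$ if $w_m=w_k>0$, and equal $0$ otherwise. Absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Hence, almost everywhere,
$$
\dot\Gamma=\sum_k\gamma_k\dot w_k,\qquad\gamma_k=\sum_{m\ne k}\kappa_{km}h_{km}\in[0,1/\rho_k].
$$

Consider a link with $w_i>w_j$, and put $\rho=\max(\rho_i,\rho_j)\ge2$. We have $h_{jm}\ge h_{im}$. Also, $|\kappa_{im}-\kappa_{jm}|$ vanishes when $\rho_m\ge\rho$, and is otherwise at most $(\rho-1)^{-2}-\rho^{-2}\le6\rho^{-3}$. Thus
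$$
\gamma_j-\gamma_i\ge\rho^{-2}-6\rho^{-3}\nu(\rho)\ge\tfrac12\kappa_{ij}.
$$
It follows that
$$
\dot\Gamma\ge\tfrac12\sum_{\{i,j\}}\kappa_{ij}a_{ij}|w_i-w_j|-\sum_k\sigma_k/\rho_k .
$$
Integrating over $J$ and using (6) proves the claim.

*Step 4: summation.* Let $A_\infty=A([0,\infty))$. The total flow assigned to $(s,o)$ is $\lesssim\lambda r^2A_\infty$. This is the claim if $A_\infty\le1/50$.

Otherwise, construct successive intervals as follows. Start each at the first remaining time with $\sum_ku_k/\rho_k\le1/100$, and end it when the integral of $\sum_k\sigma_k/\rho_k$ over it reaches $1/100$. The last interval may be infinite. By (6), these intervals cover all assignment times. There are at most $1+100A_\infty\le150A_\infty$ of them, and the claim applies to each.

Finally, $\sum_o1/\rho_k\lesssim\ell/r$ for each $k$, where $o$ ranges over $r\mathbb Z\cap[0,n+r]$. At any time, each agent and each link contributes to a bounded number of values of $s$. Moreover, $u_k(0)>0$ requires $|x_k(0)|\ge2\lambda$. Thus
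$$
\sum_s\sum_k\Big(u_k(0)+\int_0^\infty\sigma_k\,dt\Big)\lesssim\lambda^{-2}.
$$
So $\sum_{s,o}A_\infty\lesssim\ell/(r\lambda^2)$, which proves the lemma. ∎

Flows between other agents can be much larger. We suppress their effect with a map that compresses crowded values. For a set $R$ of agents and a rate $\beta>0$, let $\Pi:\mathbb R^R\to\mathbb R^R$ be the time-one map of
$$
\frac{dy_i}{d\tau}=\beta\sum_{k\in R}\psi(y_k-y_i),\qquad\psi(z)=\int_0^ze^{-|v|/\lambda}\,dv.\tag{8}
$$

**Lemma 3.** The map $\Pi$ is continuously differentiable and has the following properties.

(a) $|\Pi_i(y)-y_i|\le\beta\lambda|R|$ and $|\Pi_i(y)-\Pi_j(y)|\le|y_i-y_j|$.

(b) The Jacobian $\Pi'(y)$ is doubly stochastic.

(c) Suppose at least $\nu$ agents of $R$ have values within $5\lambda$ of $y_i$. Then
$$
\Pi'(y)(\mathbf e_i-\mathbf e_j)=\chi(\mathbf e_i-\mathbf e_j)+v,\qquad0\le\chi\le\exp(-e^{-5}\beta\nu),\qquad\|v\|_1\le\frac{4|y_i-y_j|}\lambda .
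$$

*Proof.* Part (a) holds because $\psi$ is increasing and $|\psi|\le\lambda$. The linearization $M$ of (8) is minus a symmetric Laplacian, which gives (b).

For (c), put $\delta=|y_i-y_j|$ at $\tau=0$. If $\delta>\lambda$, take $\chi=0$ and use (b). Otherwise, along (8) let $g_i=(\beta\psi'(y_k-y_i))_{k\in R}$ and $\alpha_i=\|g_i\|_1$. Then $M\mathbf e_i=g_i-\alpha_i\mathbf e_i$. Gaps do not increase along (8), so
$$
\alpha_i\ge e^{-5}\beta\nu,\qquad\|g_i-g_j\|_1\le(e^{\delta/\lambda}-1)\alpha_i\le2\alpha_i\delta/\lambda .
$$
Hence $M(\mathbf e_i-\mathbf e_j)$ equals $-\alpha_i(\mathbf e_i-\mathbf e_j)$ plus a vector of $1$-norm at most $4\alpha_i\delta/\lambda$. Take $\chi(\tau)=\exp(-\int_0^\tau\alpha_i)$. The linearized flow contracts the $1$-norm, so $\|v\|_1\le(4\delta/\lambda)\int_0^1\alpha_i\chi\,d\tau\le4\delta/\lambda$. ∎

Applying this compression on successively smaller parts of the graph gives a short path close to $x$.

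**Lemma 4.** There is an absolutely continuous path $\tilde x$ with
$$
\sup_{i,t}|\tilde x_i(t)-x_i(t)|\lesssim b\ell^4\lambda,\qquad\int_0^\infty\|\dot{\tilde x}\|_1\,dt\lesssim\ell/\lambda .
$$

*Proof.* *Step 1: construction.* For $h=0,\dots,\ell-1$, put $r_h=2^{\ell-h}$. Thus $r_1\ge n$ and $r_{\ell-1}=2$. For each $h\ge1$, take a grid of mesh $\ell r_h$ on the $\xi$-axis, with an independent uniform shift.

The *cells of stage $h$* are the intervals cut out by grids $1,\dots,h$. The cell of stage $0$ is the whole axis. The *patch* of a stage-$h$ cell consists of the agents $i$ with $\xi_i$ within $r_h$ of the cell. Each patch is contained in the patch of its parent cell, and has $\lesssim b\ell r_h$ agents.

Let $F(0)=0$, and let $F'$ equal $0$ on $[-6\lambda,6\lambda]$, equal $1$ outside $[-7\lambda,7\lambda]$, and be affine in between. The input of stage $0$ is $(F(x_i))_i$. The input of any other patch is the restriction of its parent's output. Each stage-$h$ patch $R$ applies Lemma 3 to its input, with rate
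$$
\beta_h=C_1\ell^2/r_h,
$$
where $C_1$ is a large absolute constant. Call its output $y^R(t)$.

Define $\tilde x_i$ as the $i$-th output of the last-stage patch whose cell contains $\xi_i$. Each stage moves a value by $\lesssim b\ell^3\lambda$, which proves the first estimate. Also $|y^R_i-y^R_k|\le|x_i-x_k|$ for all $i,k\in R$.

We maintain a representation
$$
\dot y^R=\sum_{e=\{i,j\}\subseteq R}\chi^R_e\,a_{ij}(x_j-x_i)(\mathbf e_i-\mathbf e_j)+v^R,\qquad0\le\chi^R_e\le1.\tag{9}
$$
For the input of stage $0$, take $\chi_e=\min(F'(x_i),F'(x_j))$. The remainder then has integrated $1$-norm at most $1/(2\lambda)$. On restricting to a child patch, move each link with exactly one endpoint in that patch into the remainder. Call such a link *cut*. On applying $\Pi$, use Lemma 3(c) for each remaining link, at the endpoint with the larger count $\nu$. The coefficients $\chi_e$ never increase.

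*Step 2: coefficients of cut links.* Suppose a link $e$ lies in a stage-$(h-1)$ patch $R$ and has an endpoint $i$ in a child patch. We claim that
$$
\chi^R_e\le n^{-2}\quad\text{whenever $i$ is not $r_h$-sparse.}\tag{10}
$$
If $|x_i|<6\lambda$, the coefficient is zero. Otherwise, let $\nu_g$ count the agents $k$ with $|x_k-x_i|\le5\lambda$ and $|\xi_k-\xi_i|\le r_g$. The sum in (5) is at most $\sum_{g=1}^h2\nu_g/r_g$. So $\nu_g\ge r_g/(400\ell)$ for some $1\le g\le h$.

These agents lie within $r_h+r_g\le r_{g-1}$ of the child cell. They therefore belong to its ancestor patch of stage $g-1$. At that stage, $\chi_e$ was multiplied by at most $\exp(-e^{-5}C_1\ell/800)\le n^{-2}$. This proves (10).

At the last stage, $\beta=C_1\ell^2/2$ and $\nu\ge1$, so all coefficients are at most $n^{-2}$.

*Step 3: remainders.* Let $Z_h$ be the expectation of $\sum_R\int_0^\infty\|v^R\|_1dt$, summed over the patches of stage $h$.

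An agent of a parent patch belongs to at most $1+N$ of its children, where $N$ counts the points of grid $h$ within $r_h$ of the agent. The variable $N$ has mean $2/\ell$ and is independent of the earlier grids. In particular, the expected number of patches of any one stage containing a given agent is at most $(1+2/\ell)^\ell\le e^2$.

A link is cut at stage $h$ only when a cell endpoint lies in one of two fixed intervals of length at most one. The expected number of patches cutting it is therefore at most
$$
2\sum_{g=1}^h\frac1{\ell r_g}\le\frac4{\ell r_h}.
$$
Lemma 3(b) controls the inherited remainders. Lemma 3(c) bounds the new compression errors by the dissipation. For the cut links, use (10) with Lemmas 1(a) and 2. Altogether,
$$
Z_h\le\Big(1+\frac2\ell\Big)Z_{h-1}+\frac C\lambda+\frac4{\ell r_h}\Big(\frac{Cr_h\ell}\lambda+n^{-1/2}\Big),\qquad Z_0\lesssim\frac1\lambda .
$$
Thus $Z_{\ell-1}\lesssim\ell/\lambda$. At the last stage, the link terms of (9) add $O(n^{-1/2})$ in expectation. Some choice of the shifts therefore gives the second estimate. ∎

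We can now state the main estimate for aligned agents.

**Theorem 1.** There is $B$ with $1\le B\lesssim b\ell^7$ such that, for every schedule on $\mathcal G$, every scalar or vector solution of (4) satisfies
$$
\|x(t)-x(s)\|^2\le B\,W_x[s,t]\qquad(s\le t).\tag{11}
$$

*Proof.* It suffices to treat scalar states. First let $\|x(0)\|=1$, and take any finite increasing sequence of times. For $0<\delta\le2$, apply Lemma 4 with $\lambda=\delta/(Cb\ell^4)$, so that $|\tilde x_i-x_i|\le\delta/2$. Together with Lemma 1(a), this gives
$$
\sum_{i,h}\big(|x_i(t_{h+1})-x_i(t_h)|-\delta\big)_+\lesssim\min(n^{3/2},\,b\ell^5/\delta).
$$
The left side vanishes for $\delta>2$. Integrate in $\delta$, using $z^2=2\int_0^\infty(|z|-\delta)_+d\delta$. By homogeneity, every solution under every schedule satisfies
$$
V_2(x)^2\le B_0\|x(0)\|^2,\qquad B_0=Cb\ell^6.\tag{12}
$$

Now put $P=\Phi(t,s)$ and $Q=P^TP$. The matrix $P^T$ is the transition matrix of the reversed schedule. Running the schedule forward and backward alternately takes any $y$ through the states $Q^ky$ and $PQ^ky$. By (12) and Lemma 1(a),
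$$
\sum_{k\ge0}\|(I-P)Q^ky\|^2\le B_0\|y\|^2,\qquad\sum_{k\ge0}\|(I-P)Q^ky\|\le n^{3/2}\|y\|.\tag{13}
$$
In particular, $I-P$ vanishes on $\ker(I-Q)$.

For $\epsilon=1,\frac12,\frac14,\dots$, let $x_\epsilon$ be the component of $x(s)$ in the spectral subspace of $I-Q$ for $(\epsilon/2,\epsilon]$. On this subspace, $\sum_{0\le k<1/\epsilon}Q^k$ has eigenvalues at least $(1-e^{-1/2})/\epsilon$. Hence $x_\epsilon=\sum_{0\le k<1/\epsilon}Q^ky$ for some $y$ with $\|y\|\lesssim\epsilon\|x_\epsilon\|$. By (13),
$$
\|(I-P)x_\epsilon\|^2\lesssim\min(B_0,n^3\epsilon)\,\epsilon\|x_\epsilon\|^2 .
$$
The Cauchy–Schwarz inequality now yields
$$
\|(I-P)x(s)\|^2\lesssim\Big(\sum_\epsilon\min(B_0,n^3\epsilon)\Big)\sum_\epsilon\epsilon\|x_\epsilon\|^2\lesssim B_0\ell\;x(s)^T(I-Q)x(s).
$$
The last quadratic form equals $2W_x[s,t]$. ∎

### B. Consensus under misalignment

Let $E=I-\operatorname{blkdiag}[D_i^T]$. If the misalignments are at most $\theta$, then $\|E\|\le\theta$. Equation (2) becomes
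$$
\dot p=-\mathcal Lp+E\dot p .
$$
We regard the last term as an input. For a bounded measurable path $g$ on $[0,T]$, define $\mathcal Tg=g+u$, where
$$
\dot u=-\mathcal L(u+g),\qquad u(0)=0 .
$$
The operator $\mathcal T$ is linear and continuous under uniform convergence on $[0,T]$. Since $E$ is constant,
$$
p=\Phi(\cdot,0)p(0)+\mathcal T\big(E(p-p(0))\big).\tag{14}
$$

**Lemma 5.** If $g$ is a step function with successive values $g_1,\dots,g_m$, then
$$
V_1(\mathcal Tg)\lesssim n^{3/2}\sum_k\|g_k\|,\qquad V_2(\mathcal Tg)^2\lesssim B^2\sum_k\|g_k\|^2 .
$$

*Proof.* The initial value and each jump of $g$ launch a solution of (4). Superposition and Lemma 1(a) give the first bound.

Put $x=\mathcal Tg$ and $G=\sum_k\|g_k\|^2$. On the $k$-th step, $x$ solves (4) and
$$
\tfrac12\tfrac d{dt}\|u\|^2=-x^T\mathcal Lx-g_k^T\dot x .
$$
Integrating, and applying (11) on each step, gives
$$
\tfrac12\|u(T)\|^2+W_x[0,T]\le\sqrt{BG\,W_x[0,T]} .
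$$
Therefore
$$
W_x[0,T]\le BG,\qquad\|u(T)\|^2\le BG.\tag{15}
$$

For an interval $[s,t]$, let $G_{st}$ be the sum of $\|g_k\|^2$ over the steps meeting its interior. Let $x'=g+u'$ be the response restarted with $u'(s)=0$. It satisfies (15) with $G_{st}$. The difference $x-x'$ solves (4), and its dissipation is at most $2W_x[s,t]+2BG_{st}$. Applying (11) to it gives
$$
\|u(t)-u(s)\|^2\lesssim B\,W_x[s,t]+B^2G_{st}.
$$
If $(s,t)$ lies within one step, the last term can be omitted by (11). In any partition, each step meets at most two intervals that are not contained in it. Summing and using (15) gives $V_2(u)^2\lesssim B^2G$. Finally, $V_2(g)^2\le4G$. ∎

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Suppose the constant misalignments are at most $\theta\le c/(b\ell^8)$. Then, under every schedule on $\mathcal G$, every solution of (2) converges, and the endpoints of each persistent link have the same limit. In particular, every persistently connected schedule gives consensus.

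*Proof.* Work first on $[0,T]$. For a path $y$, let $N_y(\delta)$ be the largest number of nonoverlapping intervals on which its increment has norm at least $\delta$. Thus $N_y(\delta)\le(V_k(y)/\delta)^k$. Put
$$
q=2-1/\ell\ge3/2,\qquad Y=\sup_{\delta>0}\delta^qN_p(\delta).
$$
The number $Y$ is finite, since it is at most $V_1(p)^q$.

For $h\in\mathbb Z$, let $p^{(h)}$ be the step function that starts at $p(0)$ and is reset to $p(t)$ whenever its distance from $p(t)$ reaches $2^h$. It has at most $Y2^{-hq}$ jumps, and it is constant for large $h$. Hence, uniformly on $[0,T]$,
$$
E(p-p(0))=\sum_hg^{(h)},\qquad g^{(h)}=E(p^{(h)}-p^{(h+1)}).
$$
The function $g^{(h)}$ has at most $2Y2^{-hq}$ nonzero steps, each of norm at most $3\theta2^h$.

Fix $\delta>0$. Let $y'$ be the sum of $\mathcal Tg^{(h)}$ over $2^h\le n^3\delta$, and let $y''$ be the sum over the other $h$. Since $n^{1/\ell}\le2$ and $q\ge3/2$, Lemma 5 gives
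$$
V_2(y')\lesssim B\theta\sqrt Y\sum_{2^h\le n^3\delta}2^{h/(2\ell)}\lesssim B\theta\ell\sqrt Y\,\delta^{1-q/2},
$$
$$
V_1(y'')\lesssim n^{3/2}\theta Y(n^3\delta)^{1-q}\le\theta Y\delta^{1-q}.
$$
By (14), an increment of $p$ of norm at least $3\delta$ requires an increment of norm at least $\delta$ in $y'$, $y''$ or $\Phi(\cdot,0)p(0)$. Using Lemma 1(a) for the last of these, we obtain
$$
Y\le9\big(n^{3/2}\|p(0)\|\big)^q+C\big((B\theta\ell)^2+\theta\big)Y .
$$
For small $c$, the last coefficient is at most $1/2$. Thus $Y$ is bounded independently of $T$. For every $\delta>0$, the number $N_p(\delta)$ is then finite on $[0,\infty)$, so $p(t)$ has a limit $p^*$.

Suppose a persistent link $\{j,k\}$ has $v=p_j^*-p_k^*\ne0$. Let $S=\{i:v^Tp_i^*\ge v^Tp_j^*\}$. For some $\gamma>0$ and almost all large $t$,
$$
\frac d{dt}\sum_{i\in S}v^TD_i^Tp_i=-\sum_{i\in S,\ m\notin S}a_{im}\,v^T(p_i-p_m)\le-\gamma a_{jk}(t).
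$$
The sum on the left would tend to $-\infty$, contradicting the convergence of $p$. ∎

### C. Divergence and the margin

For the converse, we use two oppositely misaligned groups. They visit a collection of aligned groups in opposite orders.

**Theorem 3.** Let $k=\lfloor\operatorname{ld}(\mathcal G)\rfloor-4\ge3$. Suppose that $0<\theta<\pi/2$ and
$$
\sin\theta>20\tan(\pi/k).\tag{16}
$$
Then there are constant planar angles $\theta_i\in\{0,\theta,-\theta\}$ and a periodic, persistently connected schedule on $\mathcal G$, with weights in $\{0,1\}$, under which the disagreement of some solution grows exponentially.

*Proof.* *Step 1: the groups.* Choose a ball attaining the local density, with radius $r$. It has at least $(k+4)r$ vertices. Take a spanning tree of the ball with depth at most $r$, and list its vertices in depth-first preorder. Define the following sets.

- $H_+$ consists of the last $r$ vertices, and $A_+$ consists of the proper ancestors of its first vertex.
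- $H_-$ consists of the last $r$ vertices outside $H_+\cup A_+$, and $A_-$ consists of the proper ancestors of its first vertex.
- $A=A_+\cup A_-$, so $|A|\le2r$.
- $N_1,\dots,N_k$ are the first $k$ consecutive blocks of $r$ vertices in the list with $H_+\cup H_-\cup A$ removed.
- $C_h$ is the union of $A$ and the proper ancestors of the first vertex of $N_h$. Put $c_h=|C_h|\le3r$ and $S_h=C_h\cup N_h$.

The descendants of a vertex form an interval of the preorder. It follows that each $S_h\cup H_\pm$ is closed under taking ancestors, and is therefore connected. It also follows that $C_1=A$ and $C_h\subseteq S_{h-1}$. The set $N_h$ is disjoint from $S_1,\dots,S_{h-1}$, and $U=\bigcup_hS_h$ is disjoint from $H_\pm$.

Give $H_\pm$ the angle $\mp\theta$, and all other agents the angle zero. Identify $\mathbb R^2$ with $\mathbb C$. Suppose that only the tree links inside a connected set are on. By [4, Theorems 1 and 4], its agents converge to their mean weighted by $e^{-\mathrm i\theta_i}$. Call this limiting map *averaging*. The total weight of $H_+$ is $m=re^{\mathrm i\theta}$, and that of $H_-$ is $\bar m$.

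A *round* consists of a forward sweep, averaging $S_h\cup H_+$ for $h=1,\dots,k$, and a backward sweep, averaging $S_h\cup H_-$ for $h=k,\dots,1$. We restrict attention to the invariant subspace where each of $H_\pm$ has a common value and the agents outside $U\cup H_+\cup H_-$ are at zero.

*Step 2: the two sweeps are adjoint.* Use the coordinates $(\sqrt m\,z_+,z)$, where $z_+$ is the value on $H_+$ and $z\in\mathbb C^U$. On the participating coordinates, a forward averaging is $vv^T/(v^Tv)$ with $v=(\sqrt m,1,\dots,1)^T$. It is complex symmetric. Write the forward sweep as
$$
F=\begin{bmatrix}\alpha&\beta^T\\ \gamma&F_0\end{bmatrix}.
$$
In the coordinates $(\overline{\sqrt m}\,z_-,z)$, the backward sweep is the conjugate transpose $F^*$. Starting the forward sweep from $z=0$ shows that
$$
\alpha=\frac m{m+c_1+r}\prod_{h=2}^k\frac{m+c_h}{m+c_h+r},\qquad|\alpha|<1 .
$$
For real $\Lambda\ge1$, set $K(\Lambda)=F_0+\gamma\beta^T/(\Lambda-\alpha)$. Given $z$, there is a unique $z_+$ that the forward sweep multiplies by $\Lambda$. With this choice, $z$ is mapped to $K(\Lambda)z$. The same statement holds for the backward sweep, with $K(\Lambda)^*$. Consequently, if $\|K(\Lambda)\|^2=\Lambda$, then $\Lambda$ is an eigenvalue of the round.

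*Step 3: an expanding vector.* Let $\omega=e^{2\pi\mathrm i/k}$. Start $H_+$ and $A$ at $1$, and start $N_h$ at
$$
\zeta_h=\omega^h\big(1+(m+c_h)(1-\bar\omega)/r\big).
$$
By induction, the $h$-th forward average is $\omega^h$. Thus $H_+$ returns to its initial value, and every agent of $U$ ends with modulus one. On the other hand,
$$
\begin{aligned}
r(1-|\zeta_h|^2)&=2r\sin\theta\sin\frac{2\pi}k-4\sin^2\frac\pi k\Big(r\cos\theta+c_h+\frac{|m+c_h|^2}r\Big)\\
&\ge4r\sin\frac\pi k\Big(\sin\theta\cos\frac\pi k-20\sin\frac\pi k\Big)>0 .
\end{aligned}
$$
Hence $\|K(1)\|>1$. The function $\|K(\Lambda)\|$ is continuous and bounded on $[1,\infty)$, so $\|K(\Lambda)\|^2=\Lambda$ for some $\Lambda>1$.

*Step 4: the schedule.* Replace each averaging by a sufficiently long finite activation. Then append a sufficiently short phase in which all links of $\mathcal G$ are on. By continuity, the period map still has an eigenvalue of modulus greater than one. Consensus vectors are fixed, so the corresponding eigenvector has nonzero disagreement, which grows exponentially. ∎

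Combining the two directions gives the main result.

**Theorem 4.** For every connected undirected graph $\mathcal G$ with $n\ge2$ vertices and every dimension $d\ge2$,
$$
\frac1{\operatorname{bw}(\mathcal G)\,\ell^8}\ \lesssim\ \theta^*(\mathcal G)\ \lesssim\ \frac1{\operatorname{ld}(\mathcal G)}\ \lesssim\ \frac{\ell^4}{\operatorname{bw}(\mathcal G)} .
$$

*Proof.* The first inequality is Theorem 2. When the local density exceeds a suitable absolute constant, the second follows from Theorem 3, embedded in two coordinates of $\mathbb R^d$. Otherwise it follows from $\theta^*\le\pi$. The third is (3). ∎

**Remark 1.** By (3), Theorem 4 also gives $\ell^{-12}\lesssim\theta^*(\mathcal G)\operatorname{ld}(\mathcal G)\lesssim1$. The margin can therefore be estimated, up to logarithmic factors, by one breadth-first search from each vertex.

## IV. Examples

With fixed positive weights, every graph below tolerates all planar misalignments smaller than $\pi/2$ [4].

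### A. Example 1: Paths and cycles

Here $b\le2$, so $\theta^*\gtrsim1/\log^8n$. The margin decays more slowly than any negative power of $n$.

### B. Example 2: Grids

An $s\times\dots\times s$ grid with $m$ axes has $b\le s^{m-1}$ and diameter less than $ms$. Its local density is at least $s^{m-1}/m$. For fixed $m$, its margin is therefore $n^{-(m-1)/m}$, up to logarithmic factors.

A rectangular grid of width $w$ and length at least $w$ has $b\le w$ and $\operatorname{ld}\ge w/2$. Its margin lies between $c/(w\log^8n)$ and $C/w$. The length enters these bounds only through the logarithm.

### C. Example 3: Graphs of small diameter

Every graph has $b<n$ and $\operatorname{ld}\ge n/\operatorname{diam}(\mathcal G)$. Thus
$$
\frac1{n\log^8n}\lesssim\theta^*(\mathcal G)\lesssim\frac{\operatorname{diam}(\mathcal G)}n .
$$
Complete graphs, stars, hypercubes, expanders and complete binary trees all have margin $1/n$, up to logarithmic factors. In particular, a tree of maximum degree three can be almost as fragile as any graph of its size.

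## V. Discussions

Removing available links, while keeping the graph connected, can only increase the margin, because fewer schedules are then possible. Theorem 4 quantifies the gain. Restricting a square grid to a Hamiltonian path raises the margin from $O(n^{-1/2})$ to at least $c/\log^8n$. Conversely, Example 3 shows that a large network of small diameter necessarily has a small margin.

The constancy of the misalignments, used in (14), cannot be dropped. On a path, activate one link $\{i,i+1\}$ at a time, and give its endpoints the angles $\theta$ and $-\theta$ while it is active. The sum of these generators acts on the differences $\delta_i=z_{i+1}-z_i$ by
$$
\dot\delta_i=e^{\mathrm i\theta}\delta_{i+1}+e^{-\mathrm i\theta}\delta_{i-1}-2\cos\theta\,\delta_i,\qquad\delta_0=\delta_n=0 .
$$
Its largest eigenvalue is $2\cos(\pi/n)-2\cos\theta$. Fast switching therefore causes divergence at angles of order $1/n$, in contrast with Example 1.

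Orthogonality, on the other hand, is not essential. The proof of Theorem 2 applies, with $D_i^{-1}$ in place of $D_i^T$, to any constant invertible gains satisfying $\|I-D_i^{-1}\|\le c/(b\ell^8)$. It thus also covers small scale errors and skewed axes.

The logarithmic factors have not been optimized. Theorem 4 describes how the margin scales, and is not a useful numerical tolerance for small networks. It does not decide whether the margin of a path stays bounded away from zero.

## VI. Conclusion

For constant misaligned orientations and arbitrary symmetric switching that is connected in the long run, the consensus margin of a connected undirected graph is the reciprocal of its bandwidth, up to powers of $\log n$. Sufficiency follows from an inequality between displacement and dissipation for aligned agents. Necessity follows from a periodic schedule inside a dense ball. It remains open whether the margin is within absolute constant factors of $1/\operatorname{ld}(\mathcal G)$.
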